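# Gray-Box Task Replication for Vehicular Cloud: Minimax Regret When the Delay Is a Sum of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a vehicular cloud, a roadside unit copies each task to several vehicles and learns from one bit per copy: whether the result arrived on time. Existing nonparametric algorithms treat the on-time probability as an arbitrary Hölder function of the context, so their regret becomes nearly linear as the context dimension $D$ grows. The delay, however, is a sum of stage delays, and each stage may depend on only a few coordinates. We determine what this structure is worth when the stage distributions are unknown and no delay is observed. For independent $\alpha$-Hölder stages and a bounded number of vehicles per task, the minimax regret over $T$ tasks is $T^{(\alpha+d_*)/(2\alpha+d_*)}$ up to logarithmic factors. If $d$ is the largest dimension of one stage, then $d_*=d+\alpha$ for arbitrary deadlines and $d_*=d+\alpha(D-d)/(\alpha+D-d)$ for a common deadline. If two stages have bounded densities, then $d_*=\max\{d,\,2(d+\alpha)/3\}$ in both cases. We also show that the full dimension $D$ returns when the number of vehicles per task is unrestricted.

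## I. Introduction

A vehicular cloud runs computational tasks on the idle processors of passing vehicles. Any one vehicle may miss the deadline, so the roadside unit (RSU) sends copies of a task to several of them and pays for each copy. Chen and Xu [1] formulated the choice of vehicles as a contextual combinatorial bandit. Their algorithm, DATE-V, partitions the context space and estimates one on-time probability per cell. Its regret exponent tends to one as the dimension grows, and this is unavoidable if Hölder continuity is all that is known.

The system model of [1] contains more information than the algorithm uses. It describes the service delay as a *gray box*: a sum of transmission, computation and backhaul delays, some known and some unknown. These stages have different causes. The uplink depends on the server vehicle, the backhaul on the network load, and the downlink on the requesting vehicle. We ask:

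> *If the delay is a sum of independent stages, each with its own context, what dimension governs the regret?*

Two difficulties arise. First, the RSU sees only a thresholded sum, from which the stage distributions cannot be identified. Second, although the delays add, the on-time probability does not. It is a convolution of unknown distributions and has interactions of every order. For example, a stage whose delay lies on a lattice can expose a periodic pattern in another stage that would otherwise average out.

Our contributions are the following.

1) We bound the metric entropy of the possible on-time probabilities. All stages other than the largest, together with the deadline, add at most $\alpha\le1$ to the effective dimension.

2) We give an algorithm, GBR (Gray-Box Replication), that turns this bound into a regret guarantee. It allows changing vehicle sets, budgets, replication costs and delayed feedback.

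3) We prove matching lower bounds, up to logarithmic factors, in three regimes. In particular, the cost of interactions between stages is real. In the first two regimes the exponent always exceeds that of a $d$-dimensional Hölder problem. With two smooth stages it does so exactly when $d<2\alpha$.

4) We show that, with sufficiently many vehicles per task, the regret is again at least that of a $D$-dimensional black box.

These results are statistical. GBR uses an exponentially large set of experts, and we do not claim computational efficiency.

Section II discusses earlier work and Section III sets up the model. Section IV presents the algorithm and the bounds, Section V evaluates the exponents in examples, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Learning-based task replication is studied in [1], [2], and the approach of [1] is extended to coded computing in [3]. For contexts of total dimension $D'$, the regret exponent in [1], [3] is $(2\alpha+D')/(3\alpha+D')$. Nika, Elahi and Tekin [4] use adaptive discretization for combinatorial bandits with volatile arms. For Lipschitz means, their worst-case exponent is arbitrarily close to $(1+D')/(2+D')$. The exponent $(\alpha+D')/(2\alpha+D')$ is the usual minimax exponent for Hölder contextual bandits [5], [6]. Going below it requires more structure, and we take that structure from the delay model.

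When a mean function is a sum of low-dimensional functions, the rate is typically that of one summand. This is known in regression [7], in regression with an unknown smooth link [8], and in continuum-armed bandits [9]. An additive model with a link describes our problem if the context only *shifts* each stage distribution. We let it change the whole distribution, and the rates are different. Network tomography also studies sums of independent delays by Fourier methods [10], but it aims to recover the components from measured path delays. To our knowledge, the minimax rates for the present model have not been studied.

Several of our tools are standard. Running one bandit learner per greedy step is due to Streeter and Golovin [11] and to Radlinski, Kleinberg and Joachims [12]. Foster and Rakhlin [13] treat general submodular contextual bandits against an approximate optimum. EXP4 and the testing argument for lower bounds come from [14]. Interleaving learners to handle feedback delay comes from [15], and [16] gives sharper ways to handle delay. Our covering argument uses Maurey's sampling method [17]. For two stages, our Lemma 2 is analogous to the known complexity bound for matrices of small max-norm [18]. The new parts are the entropy bounds for context-dependent convolutions and the constructions that match them.

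## III. System Model

### A. System Overview

Tasks $t=1,\dots,T$ arrive in order. Task $t$ comes with a set $\mathcal V^t$ of at most $V$ possible replications and a budget $b^t\le B$. Each replication $v$ has an observed context $\phi_v^t$ and an observed *slack* $\tau_v^t\in[0,1]$. The slack is the deadline minus the delays that the RSU already knows. The sequence of sets, budgets, contexts and slacks is arbitrary and fixed in advance.

The RSU selects $\mathcal A^t\subseteq\mathcal V^t$ with $|\mathcal A^t|\le b^t$. Before task $t+\Lambda$ arrives, it learns which selected replications were on time. Immediate feedback is the case $\Lambda=1$.

### B. Service Delay and Replication Quality

The unknown delay has $k\ge2$ stages. A context is a tuple $\phi=(\phi_1,\dots,\phi_k)$ with $\phi_i\in[0,1]^{D_i}$ and $D_i\ge1$. We number the stages so that $D_1$ is largest, and write
$$d=D_1,\qquad D=D_1+\dots+D_k .$$
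Stage $i$ takes a time $X_i\ge0$ with an unknown law $P_i^{\phi_i}$. The quality of a replication and its expectation are
$$q=\mathbf 1\{X_1+\dots+X_k\le\tau\},\qquad \mu(\phi,\tau)=\mathbb E\,q .$$
Delays are independent across tasks, replications and stages. Independence across replications already underlies the reward formula of [1]. Independence across stages is an additional assumption.

For a signed measure $\nu$, let $\|\nu\|_{\rm Kol}=\sup_s|\nu((-\infty,s])|$.

**Assumption 1 (Stagewise Hölder Condition).** For known $\alpha\in(0,1]$ and $L>0$:

(a) $\|P_i^y-P_i^{y'}\|_{\rm Kol}\le L\|y-y'\|^\alpha$ for every stage $i$ and all $y,y'\in[0,1]^{D_i}$;

(b) $|\mu(\phi,\tau)-\mu(\phi,\tau')|\le L|\tau-\tau'|^\alpha$ for every $\phi$ and all real $\tau,\tau'$.

Convolution with a probability measure does not increase $\|\cdot\|_{\rm Kol}$. Hence $\mu$ is $\alpha$-Hölder in $(\phi,\tau)$, as assumed in [1].

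We consider three regimes, and the RSU knows which one applies.

- **General:** only Assumption 1 holds.
- **Common slack:** in addition, every slack equals $1$.
- **Smooth:** slacks are arbitrary, and at least two stages have densities bounded by $L$ at every context.

**Remark.** A coordinate that affects several stages can be listed once in each of them. Our upper bounds still apply, since the context sequence is arbitrary.

### C. Problem Formulation

Each replication costs $\eta\in[0,1]$. Writing $\mu_v$ for the expected quality of $v$, the expected reward is, as in [1],
$$u(\mu,\mathcal A)=1-\prod_{v\in\mathcal A}(1-\mu_v)-\eta|\mathcal A| .$$
Let $\mathcal A^{*,t}$ be the best feasible set for task $t$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(u(\mu,\mathcal A^{*,t})-u(\mu,\mathcal A^t)\big).$$
The minimax regret $R^*(T)$ is the infimum over policies of the supremum of $R(T)$ over the stage laws and task sequences allowed in the regime.

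Given a partial selection $S$, a *move* either adds a replication $v\notin S$ or skips. Skipping has marginal reward $0$, and adding $v$ has marginal reward
$$\Delta(\mu,v\mid S)=\mu_v\prod_{v'\in S}(1-\mu_{v'})-\eta. \tag{1}$$
Greedy selection is exactly optimal for this reward [1, Proposition 1]. We need a version that tolerates mistakes.

**Proposition 1 (Stability of Greedy Selection).** Start from the empty set and make $b^t$ moves. Suppose that the marginal reward of move $j$ is $e_j$ below that of the best move then available. The resulting set $\mathcal A$ satisfies
$$u(\mu,\mathcal A^{*,t})-u(\mu,\mathcal A)\le\sum_j e_j .$$

*Proof.* See Appendix A.

## IV. Bandit Learning with a Gray-Box Delay

From now on, constants depend only on $D$, $\alpha$ and $L$. The notation $\tilde O$ also hides a constant power of a logarithm.

### A. Effective Dimension

Define
$$
d_*=\begin{cases}
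d+\alpha & \text{in the general regime},\\[2pt]
d+\dfrac{\alpha(D-d)}{\alpha+D-d} & \text{in the common-slack regime},\\[6pt]
\max\{d,\ \tfrac23(d+\alpha)\} & \text{in the smooth regime}.
\end{cases}\tag{2}
$$

**Proposition 2 (Covering the Expected Qualities).** In each regime and for every $\varepsilon\in(0,1/2]$, there is a finite set $\mathcal F$ of $[0,1]$-valued functions with
$$\log|\mathcal F|=\tilde O(\varepsilon^{-d_*/\alpha})$$
such that every admissible $\mu$ is within $\varepsilon$ of some $f\in\mathcal F$, uniformly over the allowed contexts and slacks.

*Proof.* See Appendix B.

The idea is as follows. A change of context that moves a stage law by $\delta$ in $\|\cdot\|_{\rm Kol}$ can change an individual Fourier coefficient by a constant. Over a dyadic band of frequencies, however, the mean squared change is only $O(\delta)$. An interaction between stages needs several of them to change at the same frequency. A small random sample of frequencies therefore describes it.

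### B. The GBR Algorithm

Each $f\in\mathcal F$ acts as an expert that recommends the greedy move computed from $f$. GBR runs one EXP4 learner for each of the $B$ moves. It keeps $\Lambda$ separate copies of these learners and uses them in rotation, so each copy has received its feedback before it is used again.

**Algorithm 1: GBR**

*Input:* the set $\mathcal F$ and a step size $\zeta>0$. All weights start at $1$.

For each task $t$, use the weights $w_1,\dots,w_B$ of copy $t\bmod\Lambda$ and set $S_0=\emptyset$.

1. For $j=1,\dots,b^t$:
   - For each $f\in\mathcal F$, let $v_j(f)$ be a move maximizing $\Delta(f,\cdot\mid S_{j-1})$.
   - Let $p_j(v)$ be the fraction of the total weight $w_j$ held by experts recommending $v$.
   - Draw $v_j\sim p_j$ and apply it to $S_{j-1}$ to obtain $S_j$.
2. Send the task to $\mathcal A^t=S_{b^t}$.
3. When the qualities $q$ arrive, set $y_j=1-\eta-\Delta(q,v_j\mid S_{j-1})$ for each $j\le b^t$ and update
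$$w_j(f)\leftarrow w_j(f)\exp\!\Big(-\zeta\,\frac{y_j\,\mathbf 1\{v_j(f)=v_j\}}{p_j(v_j)}\Big).$$

### C. Parameter Design and Regret Analysis

**Proposition 3 (Regret Upper Bound).** Take $\mathcal F$ from Proposition 2 and set
$$\varepsilon=\min\Big\{\tfrac12,\ (\Lambda V/T)^{\frac{\alpha}{2\alpha+d_*}}\Big\},\qquad \zeta=\sqrt{\frac{2\Lambda\log|\mathcal F|}{(V+1)T}} .$$
Then GBR satisfies
$$R(T)=\tilde O\Big(B^2(\Lambda V)^{\frac{\alpha}{2\alpha+d_*}}\;T^{\frac{\alpha+d_*}{2\alpha+d_*}}\Big).$$

*Proof.* See Appendix C.

**Proposition 4 (Regret Lower Bound).** Let $V\ge2$, $\eta\le1/2$ and $L\ge4k$. There is $c>0$ such that, in each regime and for all large $T$,
$$R^*(T)\ge c\,T^{\frac{\alpha+d_*}{2\alpha+d_*}}(\log T)^{-1/4}.$$
The logarithmic factor can be dropped except in the smooth regime with $d<2\alpha$. The bound holds with unit budgets and immediate feedback. In the smooth regime it holds even if every slack equals $1$.

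*Proof.* See Appendix D.

Together these propositions answer the question. For fixed $V\ge2$, $B$ and $\Lambda$, and under the conditions of Proposition 4,
$$R^*(T)=\tilde\Theta\Big(T^{\frac{\alpha+d_*}{2\alpha+d_*}}\Big).$$
In the smooth regime with $d\ge2\alpha$, neither the other stages nor the varying deadline affects the exponent.

### D. Large Vehicle Populations

The total number of vehicles is unrestricted in Proposition 3, but the bound grows with the number $V$ available for one task. Some polynomial dependence on $V$ is necessary.

**Proposition 5 (Return of the Full Dimension).** Let $\eta\le1/2$, $L\ge4k$ and $V\ge T^{D/(2\alpha+D)}$. For all large $T$,
$$R^*(T)\ge c\,T^{\frac{\alpha+D}{2\alpha+D}},$$
even if every slack equals $1$ and every stage has a density bounded by $L$.

*Proof.* See Appendix E.

This is the black-box rate for a common slack. In the hard instance, one combination of stage contexts is slightly better than all the others, and no partial match reveals anything about it.

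## V. Numerical Examples

The table gives the exponent of $T$ for $\alpha=1$, computed from the formulas above. The black-box dimension is $D+1$ when the slack varies and $D$ otherwise.

| Stages | Slack | DATE-V bound | Black-box minimax | Gray-box minimax | With two smooth stages |
|---|---|---|---|---|---|
| three, each $D_i=2$ | varying | $9/10$ | $8/9$ | $4/5$ | $3/4$ |
| three, each $D_i=2$ | common | $8/9$ | $7/8$ | $19/24$ | $3/4$ |
| $k$, each $D_i=1$ | varying | $\frac{k+3}{k+4}$ | $\frac{k+2}{k+3}$ | $3/4$ | $7/10$ |
| $k$, each $D_i=1$ | common | $\frac{k+2}{k+3}$ | $\frac{k+1}{k+2}$ | $\frac{3k-1}{4k-1}$ | $7/10$ |

In the last two rows, the gray-box exponent never exceeds $3/4$, whatever the number of stages. It also stays above the value $2/3$ suggested by additive models.

## VI. Conclusion

We determined the minimax regret exponent of task replication when the delay is a sum of independent, context-dependent stages. With a bounded number of vehicles per task, the effective dimension lies between $d$ and $d+\alpha$ and is given by (2). We have not determined the optimal dependence on $V$, $B$ and $\Lambda$, or the logarithmic factors. Whether a polynomial-time algorithm can attain these rates is open.

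## Appendix A: Proof of Proposition 1

Let $v_j$ be move $j$, let $S_j$ be the set after it, and write $b=b^t$. Define
$$U_j=\max\{u(\mu,A): S_j\subseteq A\subseteq\mathcal V^t,\ |A\setminus S_j|\le b-j\}.$$
Then $U_0$ is the optimum and $U_b=u(\mu,S_b)$. It suffices to show that $U_{j-1}-U_j\le e_j$. Put $S=S_{j-1}$ and let $A$ attain $U_{j-1}$.

If $A=S$, then $U_j\ge u(\mu,S)+\Delta(\mu,v_j\mid S)\ge U_{j-1}-e_j$, since skipping was available. If $v_j\in A$, then $A$ is feasible for $U_j$.

Otherwise choose $v'\in A\setminus S$ and let $A'=A\setminus\{v'\}$. Applying the move $v_j$ to $A'$ gives a set that is feasible for $U_j$. If $v_j$ is a skip, the loss relative to $A$ is $\Delta(\mu,v'\mid A')\le\Delta(\mu,v'\mid S)\le e_j$. If it is not, the loss is
$$(\mu_{v'}-\mu_{v_j})\prod_{v\in A'}(1-\mu_v)\le(\mu_{v'}-\mu_{v_j})_+\prod_{v\in S}(1-\mu_v)\le e_j.\qquad\blacksquare$$

## Appendix B: Proof of Proposition 2

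In the remaining appendices, write
$$r_i=D_i/\alpha\ge1,\qquad r=d/\alpha,\qquad\rho=d_*/\alpha,\qquad\ell=\log(e/\varepsilon).$$
The notation $x\lesssim y$ means $x\le C\ell^Cy$ for a constant $C$. All covers are in the supremum norm. It suffices to find a cover of radius $\lesssim\varepsilon$ and log-size $\lesssim\varepsilon^{-\rho}$. We may then divide $\varepsilon$ by a polylogarithmic factor and clip the functions to $[0,1]$.

Let $\Gamma=k+2$. For a finite signed measure $\nu$ and $\xi\in\mathbb Z$, put $\hat\nu(\xi)=\int e^{2\pi\mathrm i\xi x/\Gamma}\,d\nu(x)$.

**Lemma 1 (Energy in a Frequency Band).** Let $\nu$ be a signed measure on $[0,1]$ with total variation at most $2$ and $\|\nu\|_{\rm Kol}\le\delta$. For $K\ge1$,
$$\frac1K\sum_{|\xi|<2K}|\hat\nu(\xi)|^2\le C\min\{\delta,K\delta^2\}.$$
If $\nu$ has a density bounded by $L$ in absolute value, the left side is also at most $C/K$.

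*Proof.* Let $w=1/(2K)$ and $g(x)=\nu((x-w,x])$. This function is supported in $[0,3/2]$, with $|g|\le2\delta$ and $\int|g|\le2w$. Hence $\int g^2\le\min\{2\delta/K,\,6\delta^2\}$. Under the density bound, $|g|\le Lw$, so also $\int g^2\le L/(2K^2)$.

For $|\xi|<2K$, the number $z=\pi\xi w/\Gamma$ satisfies $|z|\le\pi/2$. Thus
$$\Big|\int g(x)e^{2\pi\mathrm i\xi x/\Gamma}dx\Big|=w\Big|\frac{\sin z}{z}\Big||\hat\nu(\xi)|\ge\frac w2|\hat\nu(\xi)| .$$
Parseval's identity on $[0,\Gamma]$ gives $\sum_{|\xi|<2K}|\hat\nu(\xi)|^2\le16\Gamma K^2\int g^2$, and all three bounds follow. $\blacksquare$

**Lemma 2 (Covering Products).** Let $\Xi$ and $\mathcal T$ be finite sets, and suppose that $|\Xi|,|\mathcal T|,n_1,\dots,n_k\le\varepsilon^{-O(1)}$. Let $\xi$ be uniform on $\Xi$. Fix functions $\gamma_\tau:\Xi\to\mathbb C$ with $|\gamma_\tau|\le1$ for $\tau\in\mathcal T$. Consider all arrays
$$M(\tau,a)=\operatorname{Re}\,\mathbb E_\xi\Big[\gamma_\tau(\xi)\prod_{i=1}^k\psi_{i,a_i}(\xi)\Big],\qquad 1\le a_i\le n_i,$$
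whose complex factors satisfy $|\psi_{i,a_i}|\le1$ and $\mathbb E|\psi_{i,a_i}|^2\le s_i$. Put $s_{-i}=\min_{j\ne i}s_j$. These arrays have a cover of radius $\lesssim\varepsilon$ and log-size
$$\lesssim\ \sum_i n_i\big(1+\min\{|\Xi|,\ s_is_{-i}/\varepsilon^2\}\big).\tag{3}$$

*Proof.* Split each factor into the positive and negative parts of its real and imaginary parts. Expand each part in binary, keeping the digits of value $2^{-l}$ for $0\le l\le\lceil\log_2(1/\varepsilon)\rceil$. Where digit $l$ equals one, the factor has modulus at least $2^{-l}$. By Markov's inequality, this set has probability at most $4^ls_i$.

After multiplying out, $M$ is within $O(\varepsilon)$ of a sum of $O(\ell^k)$ arrays of the form
$$M'(\tau,a)=h\,\mathbb E_\xi\big[\gamma'_\tau(\xi)\,\mathbf 1\{\xi\in E_{1,a_1}\cap\dots\cap E_{k,a_k}\}\big].$$
Here $h=2^{-(l_1+\dots+l_k)}$, the function $\gamma'_\tau$ is one of $\pm\operatorname{Re}\gamma_\tau$ and $\pm\operatorname{Im}\gamma_\tau$, and
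$$\Pr(E_{i,a_i})\le p_i:=\min\{1,4^{l_i}s_i\}.$$
Only the sets $E_{i,a_i}$ depend on the unknown factors. It suffices to cover each such family of arrays with radius $\varepsilon$ and log-size (3).

Let $p=\min_ip_i$. If $hp\le\varepsilon$, the zero array suffices. Otherwise draw
$$m=\lceil C\ell h^2p/\varepsilon^2\rceil$$
independent copies of $\xi$, and replace the expectation in $M'$ by the sample mean. The variable being averaged is bounded by $1$ and has variance at most $p$. Since $\varepsilon/h<p$, Bernstein's inequality bounds the probability of an error above $\varepsilon$ in a given entry by $2\exp(-m\varepsilon^2/(4h^2p))$. There are $\varepsilon^{-O(1)}$ entries. For large $C$, all are accurate with probability at least $3/4$.

For each distinct sampled value $\xi$ and each $(i,a_i)$ with $\xi\in E_{i,a_i}$, write down a record consisting of $i$, $a_i$, $\xi$ and the multiplicity of $\xi$ in the sample. These records determine the sampled array. Their expected number is at most $\sum_in_i\min\{|\Xi|,mp_i\}$. By Markov's inequality, some accurate sample has at most twice this many records.

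For every $j\ne i$,
$$h^2p\,p_i\le(4^{-l_j}p_j)(4^{-l_i}p_i)\le s_js_i .$$
Therefore $mp_i\le1+C\ell s_is_{-i}/\varepsilon^2$. Each record has $\varepsilon^{-O(1)}$ possible values, so counting the lists of records gives (3). $\blacksquare$

*Proof of Proposition 2.*

**Step 1: Expansion in frequency.** Let $\bar P_i^y$ be the restriction of $P_i^y$ to $[0,1]$, without renormalization. The convolution of the restricted laws is supported on $[0,k]$ and is dominated by the law of the total delay. For $\tau\in[0,1]$, it gives mass $\mu(\phi,\tau)$ to $[0,\tau]$.

Let $\kappa=\varepsilon^{1/\alpha}$. Convolve $\mathbf 1_{[-1,\tau]}$ with the uniform density on $[-\kappa,\kappa]$, and extend the result with period $\Gamma$. On $[0,k]$, this function differs from $\mathbf 1_{[0,\tau]}$ only within distance $\kappa$ of $\tau$. That interval has mass at most $2L\varepsilon$ by Assumption 1(b). The Fourier coefficients $c_\tau(\xi)$ of the function satisfy
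$$|c_\tau(0)|\le1,\qquad|c_\tau(\xi)|\le\frac1{\pi|\xi|}\min\Big\{1,\frac{\Gamma}{2\pi\kappa|\xi|}\Big\}\quad(\xi\ne0).$$

For $K=1,2,4,\dots$, let $\Xi_K=\{\xi:K\le|\xi|+1<2K\}$. Then $K\le|\Xi_K|\le2K$, and $|c_\tau|\le1/K$ on $\Xi_K$. The coefficients in the bands with $K>1/(\kappa\varepsilon)$ have absolute sum $O(\varepsilon)$. Hence
$$\mu(\phi,\tau)=\sum_{K\le1/(\kappa\varepsilon)}\operatorname{Re}\sum_{\xi\in\Xi_K}c_\tau(\xi)\prod_i\widehat{\bar P_i^{\phi_i}}(\xi)+O(\varepsilon).\tag{4}$$

**Step 2: Expansion in context.** Let $[y]_j$ be the center of the dyadic cube of side $2^{-j}$ containing $y$. Let $J$ be the least integer with $2^{-J\alpha}\le\varepsilon$. Replace each $\phi_i$ by $[\phi_i]_J$, and round $\tau$ to a grid $\mathcal T\subset[0,1]$ with $O(1/\kappa)$ points and mesh at most $\kappa$. In the common-slack regime take $\mathcal T=\{1\}$ instead. By Assumption 1, these replacements change $\mu$ by $O(\varepsilon)$.

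Substitute
$$\bar P_i^{[y]_J}=\bar P_i^{[y]_0}+\sum_{j=1}^J\big(\bar P_i^{[y]_j}-\bar P_i^{[y]_{j-1}}\big)$$
into (4) and multiply out. This gives $O(\ell^{k+1})$ *blocks*, indexed by a band $K$ and levels $j_1,\dots,j_k$. It suffices to cover each block separately.

Fix a block and put $\delta_i=2^{-j_i\alpha}\in[\varepsilon/2,1]$. Its measure $\nu_{i,a_i}$ for stage $i$ depends only on a cube $a_i$ of level $j_i$, and there are $n_i=\delta_i^{-r_i}$ such cubes. Each measure has total variation at most $2$ and $\|\nu_{i,a_i}\|_{\rm Kol}=O(\delta_i)$.

The block is $2^{k+1}$ times an array of Lemma 2, with $\gamma_\tau=|\Xi_K|c_\tau/2$ and $\psi_{i,a_i}=\hat\nu_{i,a_i}/2$. By Lemma 1 we may take
$$s_i\le C\min\{\delta_i,K\delta_i^2\},\qquad\text{and also } s_i\le C/K\text{ if stage $i$ has bounded densities.}\tag{5}$$
Each $n_i$ is $O(\varepsilon^{-r})$, and $r\le\rho$. So the block has a cover of log-size $\lesssim\varepsilon^{-\rho}+\max_iH_i$, where
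$$H_i=\delta_i^{-r_i}\min\{K,\ s_is_{-i}/\varepsilon^2\}.$$
Fix an index $i$ that maximizes $H_i$.

**Step 3: The general regime.** By (5) and $r_i\ge1$,
$$H_i\lesssim\delta_i^{1-r_i}\varepsilon^{-2}\lesssim\varepsilon^{-r_i-1}\le\varepsilon^{-\rho}.$$

**Step 4: The common-slack regime.** Put
$$\delta_{-i}=\min_{j\ne i}\delta_j,\qquad R_i=(D-D_i)/\alpha,\qquad\theta_i=R_i/(1+R_i).$$
The block now has only $\prod_jn_j\le\delta_i^{-r_i}\delta_{-i}^{-R_i}$ entries, all bounded by a constant. Rounding them gives a second cover. Also $H_i\lesssim\delta_i^{-r_i}\delta_i\delta_{-i}/\varepsilon^2$ by (5). Apart from the term $\varepsilon^{-\rho}$, the smaller of the two covers therefore has log-size
$$\lesssim\delta_i^{-r_i}\min\Big\{\delta_{-i}^{-R_i},\ \frac{\delta_i\delta_{-i}}{\varepsilon^2}\Big\}\le\delta_i^{-r_i}\Big(\frac{\delta_i}{\varepsilon^2}\Big)^{\theta_i}\lesssim\varepsilon^{-r_i-\theta_i}.$$
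The middle step bounds the minimum by the geometric mean with weights $1-\theta_i$ and $\theta_i$. The last step uses $\theta_i<1\le r_i$ and $\delta_i\ge\varepsilon/2$.

Finally, $r_i+\theta_i=D/\alpha-R_i^2/(1+R_i)$ is largest when $R_i$ is smallest. This happens at $i=1$, where its value is $\rho$.

**Step 5: The smooth regime.** By taking a union of at most $k^2$ covers, we may assume that the two smooth stages are known. At least one of them differs from $i$, so $s_{-i}\le C/K$. By (5),
$$H_i\lesssim\delta_i^{-r}\min\Big\{K,\ \frac{\delta_i}{K\varepsilon^2},\ \frac{\delta_i^2}{\varepsilon^2}\Big\}\le\min\Big\{\frac{\delta_i^{1/2-r}}{\varepsilon},\ \frac{\delta_i^{2-r}}{\varepsilon^2}\Big\},$$
where we took the geometric mean of the first two terms.

If $r\ge2$, the second expression on the right is $O(\varepsilon^{-r})$. If $1\le r<2$, use the first expression when $\delta_i\ge\varepsilon^{2/3}$ and the second otherwise. Both give $\varepsilon^{-2(r+1)/3}$. In all cases $H_i\lesssim\varepsilon^{-\rho}$. $\blacksquare$

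## Appendix C: Proof of Proposition 3

Choose $f^*\in\mathcal F$ within $\varepsilon$ of $\mu$. The product in (1) has at most $B$ factors, all in $[0,1]$. So the marginal rewards under $f^*$ and $\mu$ differ by at most $B\varepsilon$, and the move recommended by $f^*$ is within $2B\varepsilon$ of the best move.

Fix a copy and a move index $j$, and consider the tasks at which this learner acts. Let $\bar w^t$ be its normalized weights, and put
$$\hat y^t(f)=y_j\,\mathbf 1\{v_j(f)=v_j\}/p_j(v_j).$$
Since $y_j\in[0,1]$, these losses are nonnegative. Applying $e^{-x}\le1-x+x^2/2$ to the total weight gives the standard inequality
$$\sum_t\sum_f\bar w^t(f)\hat y^t(f)-\sum_t\hat y^t(f^*)\le\frac{\log|\mathcal F|}{\zeta}+\frac\zeta2\sum_t\sum_f\bar w^t(f)\hat y^t(f)^2 .$$

Condition on the past and on $S_{j-1}$. The current qualities are independent of each other and of the selected moves. Thus $\hat y^t(f)$ has conditional mean $1-\eta-\Delta(\mu,v_j(f)\mid S_{j-1})$. The inner sum on the right is at most $1/p_j(v_j)$, whose conditional mean is at most $V+1$.

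Take expectations and sum over the $\Lambda$ copies. The errors $e_j^t$ of Proposition 1 satisfy
$$\mathbb E\sum_{t:\,b^t\ge j}e_j^t\le\frac{\Lambda\log|\mathcal F|}{\zeta}+\frac{\zeta(V+1)T}{2}+2B\varepsilon T .$$
Summing over $j$ and applying Proposition 1 gives
$$R(T)\le B\sqrt{2\Lambda(V+1)T\log|\mathcal F|}+2B^2\varepsilon T .$$
If $\varepsilon=(\Lambda V/T)^{1/(2+\rho)}$, Proposition 2 bounds the right side by $\tilde O(B^2\varepsilon T)$, as claimed. Otherwise the claim follows from $R(T)\le(1+B)T$. $\blacksquare$

## Appendix D: Proof of Proposition 4

A *menu* is a set of pairs $(\phi,\tau)$ offered for one task. The first lemma is the argument of [14], applied to many menus at once.

**Lemma 3 (Testing).** Let $\eta\le1/2$ and $\varepsilon\le1/10$. Fix $N$ disjoint menus of size $W$, where $2\le W\le V$, and numbers $\mu_1,\dots,\mu_N\in[1/2,\,7/8-\varepsilon]$. Suppose that, for at least $7/8$ of the vectors $\omega\in\{1,\dots,W\}^N$, some admissible instance has expected quality
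$$\mu_h+\varepsilon\mathbf 1\{v=\omega_h\}$$
at element $v$ of menu $h$, for all $h$ and $v$. If $T\le NW/(160\varepsilon^2)$, then $R^*(T)\ge\varepsilon T/8$.

*Proof.* Offer the menus cyclically with unit budgets. Menu $h$ appears $T_h\le T/N+1\le W/(80\varepsilon^2)$ times. Every $\omega$, admissible or not, defines a Bernoulli bandit on which the policy can be run.

Fix all coordinates of $\omega$ except $\omega_h$. Let $\mathbb E_v$ refer to $\omega_h=v$, and let $\mathbb E_0$ refer to the bandit in which every mean in menu $h$ equals $\mu_h$. Let $N_v$ count the selections of element $v$ of that menu. By the chain rule, the divergence between the two laws of the history is at most $10\varepsilon^2\,\mathbb E_0N_v$. Pinsker's and Jensen's inequalities give
$$\frac1W\sum_v\mathbb E_vN_v\le\frac{T_h}W+T_h\sqrt{\frac{5\varepsilon^2T_h}{W}}\le\frac34T_h .$$

For uniform $\omega$, the policy therefore misses the best element at least $T/4$ times in expectation. Inadmissible vectors contribute at most $T/8$ to this expectation. Every miss costs at least $\varepsilon$, including an empty selection, because $\mu_h\ge\eta$. $\blacksquare$

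**Lemma 4 (Interpolation).** Divide $[0,1]^{D_i}$ into $m^{D_i}$ equal cubes with centers $y_a$. Suppose that laws $P_a$ and $P$ satisfy $\|P_a-P\|_{\rm Kol}\le m^{-\alpha}/2$ for all $a$. Then there is a family $P^y$ of mixtures of these laws with $P^{y_a}=P_a$ that satisfies Assumption 1(a) with constant $2$.

*Proof.* Put $\chi_a(y)=(1-(2m\|y-y_a\|)^\alpha)_+$ and $P^y=P+\sum_a\chi_a(y)(P_a-P)$. At most one $\chi_a$ is nonzero at any point, and each has Hölder constant $(2m)^\alpha$. At most two terms contribute to $P^y-P^{y'}$. Its Hölder constant is therefore at most $2(2m)^\alpha m^{-\alpha}/2\le2$. $\blacksquare$

Thus, for small $\delta$, stage $i$ can carry $\Theta(\delta^{-r_i})$ freely chosen laws within distance $\delta$ of a reference law. Taking mixtures preserves density bounds. In every construction below, stage 1 has density at most $2$, which gives Assumption 1(b).

Let $g$ be a $1$-Lipschitz function with $g(0)=g(1)=0$. Write $\mathsf U[g]$ for the law on $[0,1]$ with distribution function $s+g(s)$. Its density is at most $2$, and its distance from the uniform law is $\|g\|_\infty$. If $X_1\sim\mathsf U[g]$ and $Z=X_2+\dots+X_k$ lies in $[0,1/2]$ with mean $1/4$, then
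$$\Pr\{X_1+Z\le1\}=\tfrac34+\mathbb E\,g(1-Z).\tag{6}$$

*Proof of Proposition 4.* Let $\varepsilon$ be small. All menus have size $W=2$.

**General regime.** Set $X_2=\dots=X_k=0$. Give stage 1 the laws $\mathsf U[g_a]$ at $\Theta(\varepsilon^{-r})$ centers $a$. Each $g_a$ is piecewise linear, with knots at the multiples of $\varepsilon$. Its values at the knots in $[1/2,3/4]$ are chosen freely from $\{0,\varepsilon\}$, and it vanishes at the other knots.

At slack $\tau$, the expected quality is $\tau+g_a(\tau)$. Pair the centers, and form one menu for each pair and each knot $\tau\in[1/2,3/4]$. Every $\omega$ is realized, and $N=\Theta(\varepsilon^{-r-1})=\Theta(\varepsilon^{-\rho})$.

**Common-slack regime.** We make the contexts of stages $2,\dots,k$ act as the digits of a lattice offset. Put
$$m=\big\lfloor(12k\varepsilon)^{-1/(\alpha+D-d)}\big\rfloor,\quad n=m^{D-d},\quad Q=\lceil4m^\alpha\rceil,\quad\beta=\frac1{2(k-1)(Q+1)} .$$
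For $i\ge2$, number the centers of stage $i$ by $a_i\in\{0,\dots,m^{D_i}-1\}$, and define
$$o_i=a_i\,m^{D_2+\dots+D_{i-1}}/n\in[0,1).$$
The map $(a_2,\dots,a_k)\mapsto z=n\sum_io_i$ is a bijection onto $\{0,\dots,n-1\}$. At center $a_i$, let
$$X_i=\beta\,(Y_i+o_i+I_i),$$
where $Y_i$ is uniform on $\{0,\dots,Q-1\}$ and $I_i$ is an independent Bernoulli variable with mean $1-o_i$.

Since $\beta Y_i\le X_i\le\beta(Y_i+2)$, this law is within $2/Q\le m^{-\alpha}/2$ of the law of $\beta Y_i$. So Lemma 4 applies. Moreover $\mathbb EX_i=\beta(Q+1)/2$ at every center, and hence
$$Z\in[0,\tfrac12],\qquad\mathbb EZ=\tfrac14,\qquad Z/\beta\in z/n+\mathbb Z .$$

For each of $\Theta(\varepsilon^{-r})$ centers $a$ of stage 1, choose arbitrary bits $\sigma_{a,z}$ for $1\le z<n$, and set $\sigma_{a,0}=0$. Let $\Psi_a$ be the $1$-periodic piecewise linear function interpolating the values $\Psi_a(z/n)=\sigma_{a,z}$. Define
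$$g_a(s)=\varepsilon\,\Psi_a\big((1-s)/\beta\big).$$
Because $1/\beta$ is an integer, $g_a(0)=g_a(1)=0$. Also $\|g_a\|_\infty\le\varepsilon$, and the Lipschitz constant of $g_a$ is at most $\varepsilon n/\beta\le12k\varepsilon m^{\alpha+D-d}\le1$. We may therefore place $\mathsf U[g_a]$ at center $a$.

By (6), the expected quality at $(a,z)$ is exactly $3/4+\varepsilon\sigma_{a,z}$. Pair the centers $a$, and form one menu for each pair and each $z\ge1$. Every $\omega$ is realized, and $N=\Theta(n\varepsilon^{-r})=\Theta(\varepsilon^{-\rho})$.

**Smooth regime with $r\ge2$.** Let $X_2$ be uniform on $[0,1/2]$ and let all later stages be zero. At each of $\Theta(\varepsilon^{-r})$ centers, let $X_1$ be uniform on either $[0,1]$ or $[\varepsilon,1+\varepsilon]$. The expected quality at slack $1$ is $3/4$ or $3/4-\varepsilon$, respectively. Pairing the centers gives $N=\Theta(\varepsilon^{-\rho})$.

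In these three cases, Lemma 3 applies with $\varepsilon=cT^{-1/(2+\rho)}$ for a small constant $c$. This proves the bound without a logarithmic factor.

**Smooth regime with $r<2$.** Here $\rho=2(r+1)/3<2$. Let all stages after the second be zero, and let $n$ be an integer chosen below. For $\xi=2n+1,\dots,4n$, give stage 2 a center with density $2(1+\cos4\pi\xi x)$ on $[0,1/2]$. Each of these laws has mean $1/4$ and is within $1/(4n)$ of the uniform law on $[0,1/2]$. Lemma 4 with $m=2n$ accommodates all of them.

For signs $\sigma_{a,j}\in\{-1,1\}$, define
$$g_a(s)=\varepsilon\sum_{j=n+1}^{2n}\sigma_{a,j}\big(\cos(4\pi\cdot2j\,s)-\cos(4\pi(2j-1)s)\big).$$
This function vanishes at $0$ and $1$. Bernstein's inequality for trigonometric polynomials gives $\|g_a'\|_\infty\le16\pi n\|g_a\|_\infty$. Consequently, the maximum of $|g_a|$ on a fixed grid of $O(n)$ points is at least $\|g_a\|_\infty/2$.

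We now use the Salem–Zygmund argument [19]. Choose the signs independently and uniformly, for $n\le1/\varepsilon$ and at most $\varepsilon^{-r}$ indices $a$. Hoeffding's inequality and a union bound over the grid show that, with probability at least $7/8$,
$$\|g_a\|_\infty\le\delta:=C\varepsilon\sqrt{n\ell}\qquad\text{for all }a .$$
Take $n=\lfloor c(\varepsilon^2\ell)^{-1/3}\rfloor$, with $c$ small enough that $16\pi n\delta\le1$. Then $\delta=\Theta((\varepsilon^2\ell)^{1/3})$. On the event above, every $g_a$ is $1$-Lipschitz, and Lemma 4 places the laws $\mathsf U[g_a]$ at $\Theta(\delta^{-r})$ fixed centers.

By (6) and orthogonality, the expected quality at slack $1$ is $3/4+\varepsilon\sigma_{a,j}/2$ for $\xi=2j$, and $3/4-\varepsilon\sigma_{a,j}/2$ for $\xi=2j-1$. These two contexts form a menu. At least $7/8$ of the vectors $\omega$ are realized, and
$$N=\Theta(n\delta^{-r})=\Theta(\varepsilon^{-\rho}\ell^{-\rho/2}).$$
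Take $\varepsilon=T^{-1/(2+\rho)}(\log T)^{-1/4}$. Since $\rho<2$, we have $T\varepsilon^2/N\to0$, so Lemma 3 applies for large $T$. $\blacksquare$

## Appendix E: Proof of Proposition 5

For a large constant $C$, put
$$m=\lfloor T^{1/(2\alpha+D)}\rfloor,\qquad Q=\lceil Cm^\alpha\rceil,\qquad w=\frac1{2(k-1)},\qquad\beta=\frac wQ,\qquad s_0=\frac{3\beta}4 .$$
Give stage $i$ a grid of $m^{D_i}$ centers, and secretly mark one center in every stage.

For $i\ge2$, the delay $X_i$ is uniform on $[0,w]$ at unmarked centers. At the marked center it has density $(1+\cos(2\pi x/\beta))/w\le4k$ on $[0,w]$. Both laws have mean $w/2$. The expectation $\mathbb Ee^{2\pi\mathrm iX_i/\beta}$ equals $1/2$ at the marked center and $0$ at the others.

The delay $X_1$ is uniform on $[s_0,1+s_0]$ at unmarked centers. At the marked center, its distribution function on that interval is
$$s-s_0+\frac\beta{2\pi}\sin\frac{2\pi(s-s_0)}\beta ,$$
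and its density is at most $2$. In every stage, the marked and unmarked laws are within $1/(2\pi Q)$ of each other. So Lemma 4 extends them to an admissible instance.

Since $1/\beta$ is an integer, the sine above equals $\cos(2\pi Z/\beta)$ at $s=1-Z$. By independence, the expected quality at slack $1$ is
$$\tfrac34-s_0+\varepsilon\,\mathbf 1\{\text{all $k$ centers are marked}\},\qquad\varepsilon=\frac\beta{2^k\pi}=\Theta(m^{-\alpha}).$$

Offer all $W=m^D\le V$ combinations of centers as a single menu. For large $C$,
$$T\le(2m)^{2\alpha+D}\le\frac W{160\varepsilon^2}.$$
Lemma 3 with $N=1$ gives $R^*(T)\ge\varepsilon T/8\ge c\,T^{(\alpha+D)/(2\alpha+D)}$. $\blacksquare$
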